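# UCB WITH SHARED CONFIDENCE: OPTIMAL GAP-DEPENDENT REGRET BOUNDS FOR ANY NUMBER OF OPTIMAL ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret bound of Auer and Ortner for the stochastic multi-armed bandit problem has the leading term $32\log(T\Delta^2)/\Delta$ for each arm with gap $\Delta$. We extend this bound to the regret with respect to the $m$-th best arm, which is the usual regret whenever at least $m$ arms are optimal, and determine the best possible term for every $m$. With $L=\log(T\Delta^2)$ and $M=\min\{m,L\}$, it is of order $\frac{L+M\log M}{m\Delta}$. Our algorithm attains it with leading constant $\frac12+\varepsilon$, uniformly in $m$, $T$ and the number $K$ of arms. In terms of the smallest gap $\Delta$, the same algorithm has the optimal regret $const\cdot\frac{K\log(mT\Delta^2/K)}{m\Delta}$.

## 1. Introduction

A stochastic bandit consists of a set $A$ of $K$ arms. Arm $i$ produces i.i.d. rewards in $[0,1]$ with unknown mean $r_i$, independently of the other arms. A learner plays one arm in each of $T$ trials, and $N_i$ denotes the number of plays of arm $i$. For $m\in\{1,\dots,K\}$ let $r^\circ$ be the $m$-th largest mean, and put

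$$\Delta_i:=\max\{0,r^\circ-r_i\},\qquad R_m:=\sum_{i\in A}\Delta_i\,\mathbb E[N_i].$$

Then $R_1$ is the usual expected regret. So is $R_m$ if the largest mean $r^*$ is attained at least $m$ times. In general the usual regret is at most $R_m+(r^*-r^\circ)T$.

Lai and Robbins [12] showed that $R_1$ has to grow like $\log T$, and the UCB algorithm [2] achieves $\sum_i const\cdot\log(T)/\Delta_i$ for every $T$. Auer and Ortner [3, Theorem 3.1] improved this to

$$\sum_{i:\Delta_i>\lambda}\Big(\Delta_i+\frac{32\log(T\Delta_i^2)}{\Delta_i}+\frac{96}{\Delta_i}\Big)+\sum_{i:0<\Delta_i\le\lambda}\frac{64}{\lambda}+\max_{i:\Delta_i\le\lambda}\Delta_iT \tag{1}$$

for all $\lambda\ge\sqrt{e/T}$. Later, Lattimore [13, 14] combined bounds of this type with the worst-case order $\sqrt{KT}$ of MOSS [1]. For Gaussian rewards, his algorithm Ada-UCB [14] replaces $T\Delta_i^2$ by $T\Delta_i^2/k_i$, where $k_i=\sum_j\min\{1,\Delta_i/\Delta_j\}$. This holds up to a universal factor, and the optimal constant is reached as $T\to\infty$. For bounded rewards, KL-UCB-switch [7] is both asymptotically optimal and of optimal worst-case order.

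Bounds such as (1) do not improve when the optimum is attained several times. The following informal argument suggests that they should. An optimistic algorithm keeps playing a suboptimal arm only if it underestimates *all* optimal arms. If there are $m$ of them, then an error probability of $(T\Delta^2)^{-1/m}$ for each gives the required total of $1/(T\Delta^2)$. Hence about

$$\frac{\log(T\Delta^2)}{2m\Delta^2} \tag{2}$$

plays should suffice for an arm with gap $\Delta$. The learner has to be given $m$ for this, since otherwise the lower bound of [12] applies unchanged.

There are two difficulties. First, for large $m$ these error probabilities are too large to be summed over the possible sample sizes. Second, (2) may be less than one, so that most arms must not be played at all, while the right number of arms to try depends on the unknown gaps.

### 1.1. Comparison to bounds for several optimal arms

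The worst case is well understood. Following work on quantile regret [17] and on multiple best arms [19], Ji et al. [9] proved a lower bound of order $\sqrt{KT/m}$ for $m\le K/4$. A matching upper bound was given in [20].

Less is known about the dependence on the gaps. Pesquerel et al. [16] obtain asymptotic gains under the stronger assumption that every mean is shared by a known minimal number of arms. De Heide et al. [5] consider a known proportion $p$ of optimal arms and a smallest gap $\Delta$. They prove a lower bound of order $\frac{\log T}{p\Delta}$ for large $T$, and an upper bound that is larger by a factor $\log(1/\Delta)$.

In this paper we prove a version of (1) for all $m$ whose main part is

$$\frac1m\sum_{i}\frac{(\frac12+\varepsilon)L_i+const\cdot M_i\operatorname{Log}M_i}{\Delta_i},\qquad L_i\le\operatorname{Log}(T\Delta_i^2),\quad M_i=\min\{m,L_i\}.$$

Here $\operatorname{Log}x:=\max\{1,\log x\}$. We also write $\log_+x:=\max\{0,\log x\}$. Both terms turn out to be necessary, so that (2) is correct when $m\log m$ is small compared to $L_i$, but too optimistic for large $m$. In terms of the smallest gap the factor $\operatorname{Log}M_i$ disappears, which closes the gap left in [5].

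## 2. UCB with Shared Confidence

The algorithm is shown in Figure 1. We call the intervals $I_b:=[2^b,2^{b+1})$, $b=0,1,\dots$, *blocks*. An arm is said to be *in* the block that contains its current number of plays.

---

**Input:** The set of arms $A$, the horizon $T$, the number $m$.

**Initialization:** Give each arm $i$ an independent *label* $v_i$ with $\mathbb P\{v_i=m2^{-k}\}=2^{-k-1}$ for $k=0,1,\dots$. Let $w_i:=1+v_i$, and let $K_v$ be the number of arms with label $v$.

**For** $t=1,\dots,T$ **do:**

**Index computation:** Consider an arm $i$ that has been played $n-1$ times with total reward $S$, and write $v=v_i$, $w=w_i$. Let $c$ be the number of arms with label $v$ that are in the block containing $n$. Set

$$z:=\frac{T}{(1+c)n},\qquad x:=\min\Big\{1,\frac1w+\frac c{K_v}\Big\},\qquad H:=\sqrt{\frac{e^{v/16}}{z}},$$

$$\ell:=f_w(\log_+z)+\log\frac1x,\qquad\text{where }\ f_w(s):=\frac{s+\sqrt s}{m}+2\log\Big(1+\frac sw\Big).$$

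The *index* of the arm is

$$\frac{S+1}{n}+\frac{\sqrt{\ell/2}+4-H}{\sqrt n}.$$

**Arm selection:** Play an arm with largest index.

---

FIGURE 1. UCB with shared confidence.

The main part of $\ell$ is $\frac1m\log z$, in accordance with (2). Confidence levels based on $T/n$ go back to Lai [11], and the idea of lowering them when many arms have been played about equally often is due to Lattimore [13, 14].

The handicap $H$ takes the place of the random subsample used in [5, 9, 19, 20]. An arm with label $v$ competes only while $\log z$ is at least of order $v$. Thus many arms are tried at low precision, and few at high precision. Random subsets of doubling sizes were used for arm identification in [10].

Finally, $x$ gives each block a share of the error probability that grows with the number of arms in it. This is modeled on the procedure of Benjamini and Hochberg [4].

## 3. Regret Bounds

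For $\lambda>0$ let

$$W:=\sum_{j:\Delta_j>0}\frac1{\max\{\Delta_j,\lambda\}},\qquad L_i:=\operatorname{Log}\frac{T\Delta_i^2}{\max\{1,\Delta_iW/m\}},\qquad M_i:=\min\{m,L_i\}.$$

In both theorems $\varepsilon\in(0,1]$ is arbitrary, and $C_\varepsilon$ depends on $\varepsilon$ only.

**Theorem 3.1.** *For all $\lambda>0$, the regret $R_m$ of the algorithm in Figure 1 is at most*

$$\frac1m\sum_{i:\Delta_i>\lambda}\Big(\frac{(1+\varepsilon)L_i}{2\Delta_i}+\frac{C_\varepsilon M_i\operatorname{Log}M_i}{\Delta_i}\Big)+\frac1m\sum_{i:0<\Delta_i\le\lambda}\frac{C_\varepsilon}\lambda+\max_{i:\Delta_i\le\lambda}\Delta_iT .$$

**Theorem 3.2.** *For all $\lambda>0$ and $L:=\operatorname{Log}(mT\lambda^2/K)$, the same algorithm satisfies*

$$R_m\le\frac{K}{m\lambda}\Big(\frac{1+\varepsilon}2L+C_\varepsilon\min\{m,L\}\Big)+\max_{i:\Delta_i\le\lambda}\Delta_iT .$$

**Remark 3.3.** For $m=1$, Theorem 3.1 gives

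$$R_1\le\sum_{i:\Delta_i>\lambda}\frac{(1+\varepsilon)\operatorname{Log}(T\Delta_i/W)}{2\Delta_i}+C_\varepsilon W+\max_{i:\Delta_i\le\lambda}\Delta_iT .$$

Since $W\ge1/\Delta_i$, both the logarithm and its constant are improved over (1). If the optimal arm is unique, then $k_i\le2\Delta_iW$, so we also recover the order of the bound for Ada-UCB. In addition, the leading constant is essentially optimal at finite $T$, uniformly in $K$. On the other hand, $C_\varepsilon$ has not been optimized and is far larger than the constants 96 and 64 in (1).

**Remark 3.4.** Letting $\lambda$ increase to the smallest positive gap $\Delta$ in Theorem 3.2 gives

$$R_m\le const\cdot\frac{K\operatorname{Log}(mT\Delta^2/K)}{m\Delta}.$$

The choice $\lambda=\sqrt{K/(mT)}$ recovers the worst-case order $\sqrt{KT/m}$ of [20].

**Remark 3.5.** In the setting of [5], arms are drawn from a reservoir in which a proportion of at least $p$ is optimal. Draw $K\ge\frac8p\operatorname{Log}T$ arms and put $m=\lceil pK/2\rceil$. Fewer than $m$ of them are optimal with probability at most $e^{-pK/8}\le1/T$. Hence the regret is at most $const\cdot\operatorname{Log}(pT\Delta^2)/(p\Delta)$, without knowledge of $\Delta$.

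We prepare the proofs with four lemmas. Arms with $\Delta_i=0$ are called *good*, and the others *bad*. We think of all reward sequences as drawn in advance, and write $\hat r_{i,n}$ for the average of the first $n$ rewards of arm $i$. In the notation of Figure 1,

$$\hat r_{i,n}\le\frac{S+1}n\le\hat r_{i,n}+\frac1n,\qquad \log\frac1x\le\log w,\qquad \ell\le4\log_+z+w. \tag{3}$$

The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$. Both may change from line to line. A label takes the value $v$ with probability $v/(2m)$, and is at most $v$ with probability $v/m$. The possible labels form a geometric sequence, so sums such as $\sum_vve^{-v/64}$ are bounded independently of $m$.

**Lemma 3.6.** *For all real $N>0$ and $d\ge0$, and for either sign,*

$$\mathbb P\big\{\exists n\in[N,2N):\ \pm\sqrt n(\hat r_{i,n}-r_i)\ge d+1\big\}\le e^{-2d^2}.$$

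*Proof.* By the maximal form of Hoeffding's inequality [8], the first $N'$ centered partial sums reach a level $\tau>0$ with probability at most $e^{-2\tau^2/N'}$. Let $\rho=(d+1)/(d+\frac12)$, and cover $[N,2N)$ by intervals whose endpoints have ratio $\rho^2$. Each contributes at most $e^{-2(d+1/2)^2}$. As $\log\rho\ge\frac1{2(d+1)}$, we need at most $\lceil(d+1)\log2\rceil\le e^{2d+1/2}$ intervals. □

The second lemma shows that the good arms are rarely all underestimated. Let $\mathcal F$ be the $\sigma$-field generated by the labels and rewards of the bad arms. Let $E(y,B)$ be the event that in some trial both of the following hold:

(i) Every good arm has index below $r^\circ-y$.

(ii) For all $v$ and $b$, at most $(1+v)^2B(y+2^{-b/2})$ bad arms with label $v$ are in $I_b$.

Put $\psi(z):=1$ for $z\le1$, and $\psi(z):=z^{-1}\exp(-\frac12\sqrt{\log z})$ for $z>1$.

**Lemma 3.7.** *For $\mathcal F$-measurable $y>0$ and $B\ge0$,*

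$$\mathbb P\{E(y,B)\mid\mathcal F\}\le C\,\psi\Big(\frac{Ty^2}{1+yB}\Big).$$

*Proof.* We condition on $\mathcal F$ throughout. Let $L:=\log\frac{Ty^2}{1+yB}$. By the choice of $C$ we may assume that $L$ is so large that $L':=L-\log(162L^2)$ satisfies

$$L'\ge L/2+\log4,\qquad L'+\sqrt{L'}\ge L+\sqrt L/2.$$

Put $\theta:=\exp(-(L'+\sqrt{L'})/m)$.

Let $m^*\ge m$ be the number of good arms, and let $v^*$ be the largest possible label with $\mu:=v^*m^*/m\le8L$. Then $v^*\le\mu$, and either $v^*=m$ or $\mu>4L$. The number $G$ of good arms with label at most $v^*$ is binomial with mean $\mu$, so

$$\mathbb P\{G>32L\}\le e^{(e-1)\mu-32L}\le e^{-18L}.$$

Now fix labels for which $G\le32L$.

*A single arm.* Consider a trial with (i) and (ii), and a good arm $i$ with label $v\le v^*$ and $n\in I_b$. Write $a:=y2^{b/2}$. By (ii),

$$1+c\le81L^2(1+yB)(1+1/a).$$

Since $n<2a^2/y^2$, we get $z\ge e^{L'}/(a^2+a)$. As $v/16\le L/2$, it follows that $H\le a/2+1/4$. Let $\varphi_b:=f_w\big(\log_+\frac{e^{L'}}{a^2+a}\big)$. Then (i), (3) and $r_i\ge r^\circ$ imply

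$$\max_{n\in I_b}\sqrt n\,(r_i-\hat r_{i,n})\ge\sqrt{\frac{\varphi_b+\log(1/x)}2}+\frac{15}4+\frac a2. \tag{4}$$

Let $Q_{i,b}$ be the least $x\in(0,1]$ for which (4) holds, and $Q_{i,b}:=\infty$ if there is none. These variables are independent for different arms. By Lemma 3.6, for all $x>0$,

$$\mathbb P\{Q_{i,b}\le x\}\le\omega_bx,\qquad\omega_b:=\exp(-\varphi_b-15-5a).$$

For $a\le\frac12$ the argument of $f_w$ in $\varphi_b$ is at least $L'+\log\frac1{2a}$, so that

$$\omega_b\le e^{-15}\theta\Big(1+\frac1w\log\frac1{2a}\Big)^{-2}.$$

For $a>\frac12$ we use $\log(a^2+a)\le2a$ and the subadditivity of $s+\sqrt s$. This gives $e^{-\varphi_b}\le\theta e^{4a+1/4}$, and hence $\omega_b\le e^{-14}\theta e^{-a}$. As $b$ varies, $a$ runs through a geometric sequence with ratio $\sqrt2$. Consequently,

$$\max_b\omega_b\le e^{-14}\theta,\qquad\sum_b\omega_b\le(1+3w+3)e^{-14}\theta\le7we^{-14}\theta. \tag{5}$$

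*A single label.* Suppose that $G_v\ge1$ good arms have the label $v\le v^*$. In the trial considered, let $\pi_b$ be the fraction of all arms with label $v$ that are in $I_b$. Each of the $G_v$ arms has a block $b(i)$ with $Q_{i,b(i)}\le1/w+\pi_{b(i)}$, and $\sum_b\pi_b\le1$. So these arms can be split into two sets:

- Each arm of the first set has $Q_{i,b}\le2/w$ for some $b$. By (5), this has probability at most $14e^{-14}\theta$ per arm.
- The arms of the second set $D$ can be assigned to blocks so that $\sum_bZ_b\le2$. Here $Z_b$ is the largest $Q_{i,b}$ among the arms assigned to $b$, and zero if there are none.

Fix $D$ with $|D|=k\ge1$, and an assignment with $k_b$ arms in block $b$. The $Z_b$ are independent, and $\mathbb P\{Z_b\le x\}\le(\omega_bx)^{k_b}$. Therefore

$$\mathbb P\Big\{\sum_bZ_b\le2\Big\}\le e^k\prod_b\mathbb E\,e^{-kZ_b/2}\le e^k\prod_bk_b!\Big(\frac{2\omega_b}k\Big)^{k_b}.$$

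There are $k!/\prod_bk_b!$ assignments with given $(k_b)$, and $k!\le k^k$. By (5), the probability that some assignment of $D$ works is at most

$$\sum_{(k_b):\sum k_b=k}\ \prod_b(2e\omega_b)^{k_b}\le\Big(\frac\theta{20}\Big)^k\prod_b\Big(1-\frac{40e\,\omega_b}\theta\Big)^{-1}\le\Big(\frac\theta{20}\Big)^ke^{w/10}.$$

Summing over $D$ and using independence, a splitting exists with probability at most

$$\big(\theta/20+14e^{-14}\theta\big)^{G_v}e^{(1+v)/10}\le(\theta/16)^{G_v}e^{v/10}.$$

*All labels.* The existence of a splitting depends only on the rewards of the good arms with the given label. Multiplying over $v\le v^*$ gives the bound $(\theta/16)^Ge^{v^*/5}$.

If $v^*=m$, then $G\ge m$, and this is at most $\theta^m\le\psi(e^L)$. Otherwise $\mu>4L$, and its expectation over the labels is at most $e^{-15\mu/16+\mu/5}\le e^{-2L}$. Adding $e^{-18L}$ completes the proof. □

We turn to the bad arms. Let $A':=\{i:\Delta_i>\lambda\}$, which we may assume to be nonempty. Fix $\eta\in(0,\frac14]$ and a number $V\ge W/m$. From now on, $L_i$ and $M_i$ are defined with $V$ in place of $W/m$, that is,

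$$L_i=\operatorname{Log}\min\{T\Delta_i^2,\ T\Delta_i/V\}.$$

Consider the state after any number of trials. For an arm played $n_i\ge1$ times, $z_i,x_i,\ell_i,H_i$ denote the values computed at its most recent play. At that play $n=n_i$. We will use the following observation twice:

(∗) Order any set of arms with the same label and in the same block by the time of their most recent play. Then the $p$-th of them had $c\ge p-1$ at that play.

Let $\gamma_v:=\min\{v,e^{-v/64}\}$, and call arm $i$ *sparse* if

$$z_i>\gamma_{v_i}^{-1}\max\Big\{1,\frac T{V\sqrt{n_i}}\Big\}^{1+\eta}.$$

**Lemma 3.8.** *At any time, $\sum_{i\text{ sparse}}\sqrt{n_i(\ell_i+w_i)}\le C_\eta V$.*

*Proof.* Fix a label $v$ and a block $I_b$. Put $\zeta:=T/(V2^{(b+1)/2})$ and $Z:=\gamma_v^{-1}\max\{1,\zeta\}^{1+\eta}$. By (∗), the $p$-th sparse arm with this label and block has $Z<z_i\le T/(2^bp)$. By (3), $\sqrt{\ell_i+w}\le C_\eta\sqrt w\,z_i^{\eta/4}$. Hence these arms contribute at most

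$$C_\eta\sqrt{w2^{b+1}}\sum_{p\le T/(2^bZ)}\Big(\frac T{2^bp}\Big)^{\eta/4}\le C_\eta\sqrt w\,V\zeta\,Z^{\eta/4-1}\le C_\eta V\sqrt{w\gamma_v}\,\min\{\zeta,\zeta^{-\eta/2}\}.$$

The last factor sums to at most $C_\eta$ over $b$, and $\sum_v\sqrt{(1+v)\gamma_v}\le C$. □

For $i\in A'$ let $D_i:=\Delta_i+\sqrt{e^{v_i/16}/T}$ and $\chi_i:=\mathbf 1\{v_i\le128L_i\}$. A play of $i$ is *regular* if its index at that play is at least $r^\circ-\eta D_i$.

**Lemma 3.9.** *There are an absolute constant $C_1$ and $\mathcal F$-measurable variables $\bar u_i$, $i\in A'$, with*

$$\mathbb E\,\bar u_i\le\frac{(1+C\eta)L_i}{2m}+\frac{C_\eta M_i}m,\qquad\mathbb E\,\frac{\sqrt{\bar u_i+C_1\log w_i}}{w_i^2}\le\frac{C_\eta\sqrt{L_i}}m, \tag{6}$$

*such that whenever the most recent play of $i$ was regular, one of the following holds:*

$$i\text{ is sparse and }\ \Delta_in_i\le C\sqrt{n_i(\ell_i+w_i)}, \tag{7}$$

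$$\Delta_i^2n_i\le\bar u_i+C_1\chi_i\log(1/x_i). \tag{8}$$

*Proof.* We omit the subscript $i$. Let $\xi\ge0$ be the least number such that

$$\sqrt n(\hat r_n-r)\le\xi+\sqrt{|\log(n\Delta^2)|}\quad\text{for all }n.$$

Applying Lemma 3.6 to the ranges $n\Delta^2\in[2^j,2^{j+1})$, $j\in\mathbb Z$, gives $\mathbb P\{\xi>1+d\}\le3e^{-2d^2}$. Thus $\mathbb Ee^{\xi^2}\le C$. With sufficiently large constants we define

$$\bar u:=C\xi^2\mathbf 1\{\xi^2\ge w\}+Ce^{-v/64}+\chi\Big[\frac{(1+C\eta)L}{2m}+C_\eta\Big(1+\xi^2+\log_+\frac1v+\log\Big(1+\frac Lw\Big)\Big)\Big].$$

Since $\xi$ is independent of $v$, the first two terms have expectation at most $C/m$. Further, $\mathbb E\chi\le128M/m$ and $\mathbb E\log_+(1/v)\le C/m$. Finally,

$$\mathbb E\big[\chi\log(1+L/w)\big]\le\sum_{v\le\min\{m,128L\}}\frac v{2m}\sqrt{\frac Lv}\le\frac{C\sqrt{LM}}m .$$

As $C_\eta\sqrt{LM}\le\eta L+C_\eta^2M/\eta$, the first claim in (6) follows. The second follows from $\bar u\le C_\eta(L+\xi^2+\log_+\frac1v)$ and $\sum_vv(1+v)^{-2}(1+|\log v|)\le C$.

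Now let $n$ be the current number of plays and $u:=n\Delta^2$. Since $z\le T/n$, we have $H\ge\sqrt n(D-\Delta)$. So regularity and (3) give

$$(1-\eta)(\sqrt u+H)\le\sqrt{\ell/2}+5+\xi+\sqrt{|\log u|}. \tag{9}$$

In particular, $u\le C(\ell+w+\xi^2\mathbf 1\{\xi^2\ge w\})$. Hence $u\le\bar u$ or $u\le C(\ell+w)$. For a sparse arm the latter implies (7), because $\Delta n=\sqrt{un}$.

Let the arm not be sparse. Together with $z\le T/n$, this yields

$$z\le\gamma_v^{-1}e^{(1+\eta)L}\max\{1,1/u\}. \tag{10}$$

Suppose first that $v\le128L$. We may assume $u\ge1$. Then $\log_+z\le(1+\eta)L+v/64+\log_+\frac1v$. As $v\le\min\{m,w\}$, we obtain

$$\ell\le\frac{(1+\eta)^2L}m+C_\eta\Big(1+\log_+\frac1v+\log\Big(1+\frac Lw\Big)\Big)+\log\frac1x .$$

Inserting $\sqrt{\log u}\le\eta\sqrt u+C_\eta$ into (9) gives $u\le(1+C\eta)\ell/2+C_\eta(1+\xi^2)$. This proves (8).

Suppose now that $v>128L$. Then (10) gives $z\le e^{v/32}\max\{1,1/u\}$. Thus $H^2\ge e^{v/32}\min\{1,u\}$, and $\ell\le2w+4|\log u|$ by (3). So (9) implies

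$$u+e^{v/32}\min\{1,u\}\le C(w+\xi^2+|\log u|).$$

If $\xi^2\ge w$, this gives $u\le C\xi^2$. If $\xi^2<w$, it gives $u\le Ce^{-v/64}$. Indeed, for $u\ge1$ it forces $v\le C$ and $u\le C$, and for $e^{-v/64}<u<1$ it gives $u\le Cwe^{-v/32}$. In either case $u\le\bar u$. □

*Proof of Theorem 3.1:* The arms outside $A'$ contribute at most $\max_{i:\Delta_i\le\lambda}\Delta_iT$. Let $Y$ be the maximum, over all trials, of $r^\circ$ minus the largest index. We distinguish two cases for the arms in $A'$.

**Case (a):** *$Y\le\eta D_i$.*

All plays of $i$ are regular, and we apply Lemma 3.9 after trial $T$. By Lemma 3.8, the arms satisfying (7) contribute at most $C_\eta V$ in total. For the others we use (6), (8) and

$$\mathbb E[\chi_i\log w_i]\le\frac{CM_i\operatorname{Log}M_i}m.$$

The contribution of this case to the expected regret is therefore at most

$$C_\eta V+\sum_{i\in A'}\Big(\frac{(1+C\eta)L_i}{2m\Delta_i}+\frac{C_\eta M_i\operatorname{Log}M_i}{m\Delta_i}\Big). \tag{11}$$

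**Case (b):** *$Y>\eta D_i$.*

Let $y_0:=\eta\min_{i\in A'}D_i>\eta\lambda$. The arms of this case have gaps below $Y/\eta$, so together they contribute at most $\frac T\eta Y\mathbf 1\{Y>y_0\}$. With the constant $C_\eta$ of Lemma 3.8, define the $\mathcal F$-measurable variable

$$B:=\sum_{j:\Delta_j>0}\frac{1}{\eta w_j^2\max\{\Delta_j,\lambda\}}+\sum_{j\in A'}\frac{\sqrt{\bar u_j+C_1\log w_j}}{w_j^2\Delta_j}+C_\eta V .$$

We claim that $\{Y>y\}\subseteq E(y,B)$ for $y\ge y_0$. Consider the first trial in which all indices are below $r^\circ-y$. By the first sum in $B$, at most $(1+v)^2By$ bad arms with label $v$ satisfy $\eta\max\{\Delta_j,\lambda\}\le y$. The remaining bad arms belong to $A'$ and have $\eta D_j>y$, so all their earlier plays were regular. By Lemmas 3.8 and 3.9 they satisfy $\sum_jw_j^{-2}\sqrt{n_j}\le B$. Hence at most $(1+v)^2B2^{-b/2}$ of them have label $v$ and are in $I_b$. This proves the claim.

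As $\psi$ is nonincreasing, Lemma 3.7 now gives

$$\mathbb P\{Y>y\mid\mathcal F\}\le\frac C{Ty^2}+C\psi\Big(\frac{Ty}{2B}\Big).$$

The sum of $z\psi(z)$ over any geometric sequence with ratio 2 is bounded by an absolute constant. With $y_k:=2^ky_0$ we obtain

$$T\,\mathbb E\big[Y\mathbf 1\{Y>y_0\}\mid\mathcal F\big]\le\sum_{k\ge0}2Ty_k\,\mathbb P\{Y>y_k\mid\mathcal F\}\le\frac C{y_0}+CB .$$

By (6) and $\mathbb Ew_j^{-2}\le C/m$,

$$\mathbb EB\le C_\eta V+C_\eta\sum_{j\in A'}\frac{\sqrt{L_j}}{m\Delta_j}.$$

Further, $\eta/y_0\le V+\sum_{i\in A':\Delta_i<1/V}1/D_i$. The arms in this sum have $L_i=\operatorname{Log}(T\Delta_i^2)$, so that

$$\mathbb E[\Delta_i/D_i]\le\mathbb E\min\{1,e^{L_i/2-v_i/32}\}\le\mathbb P\{v_i\le32L_i\}+\mathbb Ee^{-v_i/64}\le CM_i/m .$$

Using $C_\eta\sqrt{L_i}\le\eta L_i+C_\eta^2/\eta$, this case contributes at most

$$C_\eta V+\sum_{i\in A'}\frac{\eta L_i+C_\eta M_i}{m\Delta_i}. \tag{12}$$

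Adding (11) and (12), with $V=W/m$ and $\eta$ a small multiple of $\varepsilon$, proves the theorem. □

*Proof of Theorem 3.2:* We repeat the argument with $V=K/(m\lambda)$. For $i\in A'$ we then have $L_i\le L+\log(\Delta_i/\lambda)$. With $M:=\min\{m,L\}$, this implies $L_i/\Delta_i\le L/\lambda$ and $M_i/\Delta_i\le M/\lambda$. So all contributions are of the claimed size, except for the one from $\log(1/x_i)$ in Case (a).

Call an arm of Case (a) *exceptional* if $\chi_i=1$ and $\log(1/x_i)>\eta'n_i\Delta_i^2$, where $\eta':=\eta/C_1$. For any other arm, (8) gives $n_i\Delta_i^2\le\bar u_i/(1-\eta)$, which suffices by (6).

An exceptional arm with label $v$ has

$$\Delta_i\ge\lambda_v:=\lambda\max\{1,e^{v/128-L}\},$$

because $\chi_i=1$. Let $K'_v:=K_v+1+v$. Since $x_i<1$, (∗) shows that the $p$-th exceptional arm with label $v$ in $I_b$ has $x_i\ge p/K'_v$. Thus $\eta'n_i\Delta_i^2<\log(K'_v/p)$, and therefore

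$$\Delta_in_i\le\sqrt{\frac{2^{b+1}K'_v}{\eta'p}},\qquad p\le K'_v\exp(-\eta'2^b\lambda_v^2).$$

Summing over $p$ and $b$, the exceptional arms with label $v$ contribute at most

$$2K'_v\sum_b\sqrt{2^{b+1}/\eta'}\;\exp(-\eta'2^{b-1}\lambda_v^2)\le\frac{C_\eta K'_v}{\lambda_v}.$$

Only labels with $K_v\ge1$ matter. For these $K'_v\le2K_v+v$, and the expectation of the right-hand side is at most $2Kv/m$. Finally, $\sum_{v\le m}v/\lambda_v\le CM/\lambda$. So the exceptional arms add at most $C_\eta KM/(m\lambda)$ to the regret. □

## 4. Lower Bounds

In this section all rewards are Bernoulli. Every bandit has at least $m$ optimal arms, so $R_m$ is the usual regret. The algorithm may know all parameters in the statements.

We use the following standard facts [15, Chapters 14 and 15], [18, Section 2.4]. The Kullback–Leibler divergence between the laws $P,Q$ of the (possibly stopped) history under two bandits is the sum of the divergences of the arms, weighted by their expected numbers of plays under $P$. For every event $E$,

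$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)},\qquad\mathrm{KL}(P,Q)\ge P(E)\log\frac{P(E)}{e\,Q(E)}. \tag{13}$$

Moreover, $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P,Q)$. For $|\delta|\le\frac14$, the Bernoulli divergences $\mathrm{kl}(\frac12,\frac12+\delta)$ and $\mathrm{kl}(\frac12+\delta,\frac12)$ are at most $4\delta^2$.

### 4.1. The logarithmic term

The first bound is the usual change of measure, applied to $m$ arms at once; compare [5, 16]. It shows that the order in Remark 3.4 is optimal.

**Theorem 4.1.** *Let $K\ge2m$ and $0<\Delta\le\frac18$. For every algorithm there is a bandit with $m$ optimal arms and all positive gaps in $\{\Delta,2\Delta\}$ on which the regret is at least $\frac{K\log(mT\Delta^2/K)}{40m\Delta}$.*

*Proof.* Let $R$ be the regret when $m$ arms have mean $\frac12+\Delta$ and the others have mean $\frac12$. Some set $J$ of $m$ suboptimal arms is played at most $\frac{mR}{(K-m)\Delta}$ times in expectation. Let $R'$ be the regret after raising the means in $J$ to $\frac12+\Delta+\delta$, where $0<\delta\le\Delta$. Applying (13) to the event that $J$ is played more than $T/2$ times gives

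$$R+R'\ge\frac{T\delta}4\exp\Big(-\frac{mR\cdot\mathrm{kl}(\frac12,\frac12+\Delta+\delta)}{(K-m)\Delta}\Big). \tag{14}$$

Take $\delta=\Delta$ and write $\max\{R,R'\}=\rho K/(m\Delta)$. Then $mT\Delta^2/K\le8\rho e^{32\rho}\le e^{40\rho}$. □

**Remark 4.2.** Suppose that the regret is $O(\log T)$ on each fixed bandit with $m$ optimal arms. Letting $T\to\infty$ and then $\delta\to0$ in (14) gives

$$\liminf_{T\to\infty}\frac R{\log T}\ge\frac{(K-m)\Delta}{m\,\mathrm{kl}(\frac12,\frac12+\Delta)}.$$

Since $\mathrm{kl}(\frac12,\frac12+\Delta)\sim2\Delta^2$ for $\Delta\to0$, the factor $\frac1{2m}$ in Theorem 3.1 cannot be lowered.

### 4.2. The second term

On the bandits of the next theorem, Theorem 3.1 gives a bound of the form (15) with $F=C(L+M\operatorname{Log}M)/m$. We show that this is best possible. The phenomenon is related to the iterated logarithm in sequential testing [6].

**Theorem 4.3.** *There are absolute constants $c_0,L_0>0$ with the following property. Let $K\ge2m$, $L\ge\max\{L_0,4\log(K/m)\}$, $T\ge16e^{2L}$ and $M:=\min\{m,L\}$. Suppose that an algorithm satisfies*

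$$R_m\le\sum_{i:\Delta_i>0}\frac F{\Delta_i} \tag{15}$$

*on all bandits with at least $m$ optimal arms whose positive gaps obey $L\le\log(T\Delta_i^2)\le2L$. Then $F\ge c_0(L+M\operatorname{Log}M)/m$.*

*Proof.* Theorem 4.1 with $T\Delta^2=e^L$ gives $F\ge L/(60m)$. With $q:=M/m$, it remains to show that $F\ge const\cdot q\log L$. We may assume that $F\le q\log L$.

Let $\rho:=\lceil L\rceil$ and

$$n_j:=\rho^j\lceil Te^{-2L}/16\rceil\quad\text{for }0\le j\le k:=\Big\lfloor\frac{L-\log2}{\log\rho}\Big\rfloor.$$

Then $k\ge L/(2\log L)$, and each gap $1/(4\sqrt{n_j})$ lies in the admissible range. Under $\mathbb P_0$ let all means be $\frac12$. Let $I$ be a uniformly random arm, unknown to the algorithm, and put

$$u(n):=\mathbb E_0\min\{1,N_I/n\}.$$

This function is nonincreasing. We show that it is bounded from both sides, hence almost constant on some scale, and that an arm whose gap corresponds to this scale is expensive.

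*Step 1: $u(n_k)\ge q/40$.* Write $n=n_k$, $u=u(n)$, $\delta=1/(4\sqrt n)$, and assume $u<q/40$. With $\mathbb P_0$-probability at least $\frac12$ we have $\sum_i\min\{N_i,n\}\le2uKn$. In that case at most $2uK$ arms are played $n$ times or more. An independent uniformly random set $J$ of $m$ arms avoids them with probability at least $(1-4u)^m\ge e^{-8um}$. Given this, $N_J:=\sum_{i\in J}N_i$ has expectation at most $4umn$. Hence for some fixed $J$ the event $E:=\{N_J\le8umn\}$ has $\mathbb P_0(E)\ge e^{-8um}/4$.

Under $\mathbb P'$ let the means in $J$ be $\frac12+\delta$. The variable $(1-4\delta^2)^{N_J}\,d\mathbb P_0/d\mathbb P'$ is the final value of a $\mathbb P_0$-martingale with mean one. By the Cauchy–Schwarz inequality,

$$\mathbb P_0(E)^2\le\mathbb P'(E)\,(1-4\delta^2)^{-8umn}\le\mathbb P'(E)\,e^{4um}.$$

As $um<L/40$, it follows that $\mathbb P'(E)\ge e^{-L/2}/16$. On $E$ we have $N_J\le T/2$, so the regret under $\mathbb P'$ is at least $e^{L/2}/(32\delta)$. By (15) it is at most $KF/\delta\le e^{L/4}L\log(L)/\delta$. This is a contradiction for large $L_0$.

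*Step 2: $u(n_j)\le64F$ for all $j$.* Write $n=n_j$, $u=u(n)$ and $\delta=1/(4\sqrt n)$. Under $\mathbb P_\delta$ let arm $I$ have mean $\frac12-\delta$, and the others $\frac12$. By (15),

$$\mathbb E_\delta N_I\le F/\delta^2=16Fn.$$

Stop the history when $I$ has been played $n$ times. For the stopped history together with $I$, we have $\mathrm{KL}(\mathbb P_0,\mathbb P_\delta)\le4\delta^2nu=u/4$. By the triangle inequality in $L^2$, every $[0,1]$-valued function $Z$ of these data satisfies

$$\sqrt{\mathbb E_\delta Z}\ge\sqrt{\mathbb E_0Z}-\sqrt u/2. \tag{16}$$

Taking $Z=\min\{1,N_I/n\}$ gives $16F\ge u/4$.

*Step 3.* By Steps 1 and 2, and for large $L_0$, there is $j<k$ with

$$u(n_j)-u(n_{j+1})\le\frac{64F}k\le\frac{u(n_j)}{\sqrt L}.$$

We use the notation of Step 2 for this $j$. For $N\le\rho n/2$ we have

$$\min\{1,N/n\}-\min\{1,N/(\rho n)\}\ge\tfrac12\min\{1,N/n\}.$$

Therefore

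$$\mathbb E_0\big[\min\{1,N_I/n\}\,\mathbf 1\{N_I\le\rho n/2\}\big]\le2u/\sqrt L.$$

For $E:=\{n\le N_I\le\rho n/2\}$ this gives $\mathbb P_0(E)\le2u/\sqrt L$. It also gives $\mathbb P_0\{N_I\ge n\}\ge u-2u/\sqrt L\ge9u/16$, so that $\mathbb P_\delta\{N_I\ge n\}\ge u/16$ by (16). By Markov's inequality,

$$\mathbb P_\delta\{N_I>\rho n/2\}\le32F/\rho\le u/32.$$

Thus $\mathbb P_\delta(E)\ge u/32$. Applying (13) to the full history, we conclude that

$$4F\ge4\delta^2\,\mathbb E_\delta N_I\ge\mathrm{KL}(\mathbb P_\delta,\mathbb P_0)\ge\frac u{32}\log\frac{\sqrt L}{64e}.$$

Since $u\ge q/40$, the claim follows. □

## 5. Conclusion

We have determined, up to constant factors and for $K\ge2m$, what the term $\log(T\Delta^2)/\Delta$ of Auer and Ortner becomes when the learner competes with the $m$-th best arm. It is divided by $m$ as long as $m\log m$ does not exceed $\log(T\Delta^2)$. For larger $m$ an iterated logarithm is unavoidable in bounds that charge each arm separately, but not in bounds in terms of the smallest gap.

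Several questions remain open. Our algorithm needs the horizon, and we have not examined which of the bounds survive without it. The constant $\frac1{2m}$ is optimal only among bounds stated in terms of the gaps, and confidence intervals based on the Kullback–Leibler divergence, as in [7], should do better for rewards with small variance. Finally, the constants in the lower order terms would have to be reduced considerably for practical use.
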